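# The Price of Separating Actions from Answers in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transductive combinatorial semi-bandits, an agent plays sets of arms from one family, the actions, in order to identify the best set in another family, the answers. Game-based optimal algorithms couple the two families at every round. We ask how much of this coupling is needed, for Gaussian arms and actions of size at most $K$. An agent that never sees the action set, and only orders samples from a scheduler, can stay within a factor $(1+\sqrt K)/2$ of the optimal asymptotic sample complexity. The classical single-arm allocation achieves this for all action sets at once, and the factor is exact whenever $K$ is a square. If the side that knows the answers and the side that knows the actions exchange $r$ messages, an alternating scheme reduces the factor to $K^{1/(r+1)}$, whatever the number of arms and the gaps. This exponent is optimal among randomized planning protocols, even with messages of length $\exp(K^{o(1)})$. For a factor $1+\varepsilon$ with $K^{-1/10}\le\varepsilon\le 1$, $\Theta(\ln(K)/\varepsilon)$ messages are necessary and sufficient.

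## 1 Introduction

In combinatorial pure exploration (Chen et al., 2014), an agent samples noisy arms one at a time until it can name the set of largest total mean in a given family. Jourdan et al. (2021) study a semi-bandit version in which each experiment is itself a set of arms, taken from a second family. They characterize the optimal asymptotic sample complexity and attain it with a repeated game. One player proposes allocations over the actions, and the other replies with confusing answers.

The two families often belong to different parties. An analyst knows which hypotheses must be compared, while a laboratory knows which measurements can be run together. The simplest arrangement is for the analyst to run a single-arm algorithm and for the laboratory to pack the requested samples into experiments. This can be wasteful. The sum of several means can be estimated to a given precision in many ways, and the analyst does not know which of them are cheap. If actions have at most $K$ arms, the obvious bound on the loss is $K$.

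We determine the actual loss, and how quickly it disappears when the two parties may talk.

**Contributions.**

1. The worst-case price of ignoring the action set is $(1+\sqrt K)/2$. The upper bound holds for every $K$, and the lower bound matches it for every square $K$ (Theorems 1, 3 and 6).
2. We give a planning algorithm, CombExchange, which loses at most $K^{1/(r+1)}$ after $r$ messages. It has no step size, and its guarantee does not involve the dimension, the gaps or the cardinalities of the two families (Theorem 4).
3. We prove that no protocol has a better exponent, and that the resulting rate $\ln(K)/\varepsilon$ cannot be accelerated (Theorem 2 and Corollary 5).

### 1.1 Related Work

Optimal allocations for single-arm pulls were characterized by Garivier and Kaufmann (2016) for best-arm identification and by Chen et al. (2017) for general answer sets. The game approach is due to Degenne et al. (2019). For semi-bandits, Jourdan et al. (2021) use no-regret learners and Tzeng et al. (2023) use a perturbed Frank–Wolfe method. These methods update at every round, with guarantees that depend on the dimension and on the instance. CombExchange takes few steps, each of which solves a convex program involving only one family. To our knowledge, neither the price of ignoring the actions nor the number of exchanges required has been studied.

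Solutions that are good for many objectives at once appear in simultaneous optimization (Goel and Meyerson, 2006) and in universal set cover (Jia et al., 2005). Dobzinski et al. (2014) study trade-offs between interaction and approximation in auctions.

The closest antecedent of Theorem 2 is the streaming lower bound of Chakrabarti and Wirth (2016). They show that semi-streaming set cover on $n$ elements with $p$ passes has ratio $\Omega(n^{1/(p+1)}/(p+1)^2)$. We borrow their idea of attaching nested sets to a pointer-jumping tree. Our construction has two players, tolerates subexponential messages, loses no factor in the number of rounds and extends to ratios close to one.

Three other ingredients are standard. Lemma 7 is round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008). The telescoping argument for Theorem 4 follows the pattern of Arimoto (1972) and Cohen et al. (2019). Algorithm 2 follows the explore-then-verify approach of Karnin (2016) and Chen et al. (2017).

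## 2 Preliminaries

We first write the characteristic time in a form that separates the two families. We then state the lower bounds.

### 2.1 Problem Formulation

Arm $a\in[d]$ returns independent samples from $\mathcal N(\mu_a,\sigma_a^2)$, where $\sigma_a>0$ is known and $\mu\in\mathbb R^d$ is unknown. Playing an action $A\in\mathcal A\subset 2^{[d]}$ reveals one sample of each arm in $A$. Actions have size at most $K$, and every arm lies in some action.

The goal is to identify $I^*=\arg\max_{I\in\mathcal I}\langle \mathbf 1_I,\mu\rangle$ in an answer set $\mathcal I\subset 2^{[d]}$. We assume that $I^*$ is unique and write $\Delta_J=\langle\mathbf 1_{I^*}-\mathbf 1_J,\mu\rangle$. Arms that lie in all answers or in none are irrelevant, and we assume they have been deleted. A strategy is $\delta$-PAC if, for every such $\mu$, it stops and returns $I^*$ with probability at least $1-\delta$. It plays $\tau_\delta$ actions. Products and quotients of vectors are coordinatewise.

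**Demands.** A *demand* is a vector $n\in(0,\infty)^d$ of sample counts per unit of $\ln(1/\delta)$. It is *certifying* if
$$\sum_a n_a\frac{(\mu_a-\lambda_a)^2}{2\sigma_a^2}\ge1$$
for every $\lambda$ under which some $J\ne I^*$ is at least as good as $I^*$. By Cauchy–Schwarz, the minimum of this sum for a fixed $J$ is $\Delta_J^2/(2\sum_{a\in J\triangle I^*}\sigma_a^2/n_a)$. Hence $n$ is certifying if and only if $1/n$ belongs to
$$\mathcal V:=\Big\{v\ge0:\ \sum_{a\in J\triangle I^*}\sigma_a^2v_a\le \Delta_J^2/2\ \text{ for all }J\ne I^*\Big\}.$$

**Costs.** Let $\mathcal W$ be the set of nonnegative vectors dominated by a point of the transformed simplex $\mathrm{conv}\{\mathbf 1_A:A\in\mathcal A\}$. The cost of a demand is the fractional number of actions needed to serve it. By linear programming duality, this cost is
$$\rho_{\mathcal A}(n):=\min\{t\ge 0:n\in t\mathcal W\}=\max\{\langle y,n\rangle:\ y\ge0,\ \langle y,\mathbf 1_A\rangle\le1\ \forall A\in\mathcal A\}.\tag{1}$$

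The *characteristic time* $T_{\mathcal A}$ is the least cost of a certifying demand. It is the quantity $D_\nu^{-1}$ of Jourdan et al. (2021). They show that every $\delta$-PAC strategy has $\mathbb E[\tau_\delta]\ge T_{\mathcal A}\ln(1/(2.4\delta))$, and that the constant $T_{\mathcal A}$ is attainable as $\delta\to0$.

The sets $\mathcal V$ and $\mathcal W$ are compact, convex and closed downwards in $\mathbb R_+^d$, and $\mathcal W$ contains every probability vector on $[d]$. Since $1/T_{\mathcal A}=\max_{v\in\mathcal V,w\in\mathcal W}\min_a v_aw_a$, there are $v^*\in\mathcal V$ and $w^*\in\mathcal W$ with
$$v^*_aw^*_a=1/T_{\mathcal A}\quad\text{for all }a.\tag{2}$$

Let $n^1$ be the certifying demand that minimizes $\sum_an_a$, and let $T_1=\sum_a n^1_a$. This is the classical optimum for single-arm pulls. It does not depend on $\mathcal A$, and $T_{\mathcal A}\le T_1\le KT_{\mathcal A}$.

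**Blind agents.** A *blind agent* does not know $\mathcal A$. It adaptively requests batches of samples and sees exactly the samples it requested. A scheduler who knows $\mathcal A$ plays actions to produce them. The scheduler can serve a request $N\in\mathbb N^d$ with at most $\rho_{\mathcal A}(N)+d$ actions, by rounding up a basic optimal fractional cover. Our upper bounds use this scheduler.

**Protocols.** To measure interaction, we consider planning at a given $\mu$, which in a bandit algorithm is the current estimate. The *answer player* knows $(\mathcal I,\mu,\sigma)$ and the *action player* knows $\mathcal A$. They send $r\ge1$ messages in alternation, the answer player first. They may share randomness and have unlimited computing power. The receiver of the last message outputs a number $\hat T$. The protocol has *overhead* $\alpha$ if, on every input, $T_{\mathcal A}\le\hat T\le\alpha T_{\mathcal A}$ with probability at least $2/3$.

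A protocol that outputs a certifying schedule of length at most $\alpha T_{\mathcal A}$ solves this task. Our lower bounds hold for the number alone, while our algorithm also returns the demand and the allocation that serves it.

### 2.2 Lower Bounds

**Theorem 1.** *Let $K$ be a perfect square and $\delta<1/2.4$. There is an instance $(\mathcal I,\mu)$ with $K+\sqrt K$ arms and two answers with the following property. For every $\delta$-PAC blind agent, there is an action set $\mathcal A$ with actions of size $K$ such that, under any scheduler,*
$$\mathbb E[\tau_\delta]\ \ge\ \frac{1+\sqrt K}{2}\,T_{\mathcal A}\,\ln\frac1{2.4\delta}.$$

A message can say much more than a demand does. It could list many alternative demands, or summarize the answer set. The next result allows arbitrary messages. Call an input a *unit instance* if $d=K$, $\sigma_a=1$ and $\mu_a=-1$ for all $a$, and $\emptyset\in\mathcal I$. In a unit instance, $I^*=\emptyset$ and $\Delta_J=|J|$.

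**Theorem 2.** *Let $K\ge2$. Consider a protocol with $r$ messages of $b\ge1$ bits each that has overhead $\alpha$ on unit instances. Let $\Lambda:=K/\ln(bK)$.*

*(a) The overhead satisfies $\alpha\ge \Lambda^{1/(r+1)}/608$.*

*(b) If $\alpha\le1+\varepsilon$ with $0<\varepsilon\le1/16$, then*
$$r>\frac1{32\varepsilon}\Big\lfloor\frac13\ln\frac{\varepsilon^5\Lambda}{8}\Big\rfloor .$$

**Proof scheme.** The players own alternate levels of a tree of depth $r$, and their pointers select one leaf. Each leaf carries an answer and an allocation, both drawn at random. When two leaves first differ at an odd position, the allocation of either one is good for the answer of the other. When they first differ at an even position, it is bad. Each player lists the leaves compatible with its own pointers. The characteristic time then reveals a bit stored at the selected leaf, which $r$ messages cannot retrieve.

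For (b), each arm reacts only to a short window of levels. A rarely open gate hides the window from paths that have already diverged.

## 3 Algorithms

We describe the planner first, and then turn any planner into a bandit strategy.

### 3.1 CombExchange

Both players solve a problem of the same form: given positive weights $p$, minimize $\sum_ap_a/z_a$ over their own set. For the answer player, $1/z$ is then the cheapest certifying demand when a sample of arm $a$ costs $p_a$. For the action player, $z$ is the allocation that minimizes a weighted sum of variances.

Let $\mathcal C_j=\mathcal V$ for odd $j$ and $\mathcal C_j=\mathcal W$ for even $j$.

> **Algorithm 1: CombExchange.** Input: $r\ge1$ and a tolerance $\eta\in[0,1]$.
>
> 1. Set $p_0=\mathbf 1$.
> 2. For $j=1,\dots,r+1$, the player who knows $\mathcal C_j$ chooses a positive $z_j\in\mathcal C_j$ such that
> $$t_j:=\sum_a\frac{p_{j-1,a}}{z_{j,a}},\qquad p_j:=\frac{p_{j-1}}{t_j\,z_j^2}$$
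> satisfy
> $$\langle p_j,z\rangle\le1+\eta\quad\text{for all }z\in\mathcal C_j.\tag{3}$$
> If $j\le r$, this player sends $z_j$.
> 3. If $r$ is odd, set $\theta_1=\dots=\theta_{r+1}=2/(r+1)$. If $r$ is even, set $\theta_1=\dots=\theta_r=2/(r+1)$ and $\theta_{r+1}=\theta_{r+2}=1/(r+1)$, and define $z_{r+2}=p_r/(t_{r+1}z_{r+1})$.
> 4. Let $\bar v=\sum_{j\text{ odd}}\theta_jz_j$ and $\bar w=\sum_{j\text{ even}}\theta_jz_j$. Return the demand $1/\bar v$, the allocation $\bar w$ and $\hat T=\max_a1/(\bar v_a\bar w_a)$.

The exact minimizer of $\sum_ap_{j-1,a}/z_a$ over $\mathcal C_j$ exists and is positive. Its first-order optimality condition is (3) with $\eta=0$, so step 2 is always possible. The action player can check (3) with one call to its linear optimization oracle. With $r=1$ and $\eta=0$, the returned demand is $n^1$.

### 3.2 From Demands to a Strategy

A *planner* is a measurable map that assigns a certifying demand $n(\lambda)$ to each mean vector $\lambda$ with a unique best answer.

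> **Algorithm 2: Plan and verify.** For attempts $i=1,2,\dots$, let
> $$m_i=2^i\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil,\qquad\gamma_i=m_i^{-1/8},\qquad L_i=(1+\gamma_i)^2\ln(2^i/\delta).$$
>
> 1. Request $m_i$ fresh samples of each arm. Let $\hat\mu$ be their means and $\hat I$ the best answer for $\hat\mu$. If $\hat I$ leads the second-best answer by less than $\gamma_i$, start the next attempt.
> 2. Request $\lceil L_i\,n_a(\hat\mu)\rceil+m_i$ fresh samples of each arm $a$. Let $\mu'$ be their means.
> 3. If $\hat I$ maximizes $\langle\mathbf 1_I,(1+\gamma_i)\mu'-\hat\mu\rangle$ over $\mathcal I$, stop and recommend $\hat I$.

## 4 Upper Bounds

### 4.1 Planning Overhead

**Theorem 3.** *For every instance and every action set with actions of size at most $K$,*
$$\rho_{\mathcal A}(n^1)\le\frac{1+\sqrt K}{2}\,T_{\mathcal A}.$$

**Theorem 4.** *CombExchange returns a certifying demand $1/\bar v$ and an allocation $\bar w\in\mathcal W$ with $1/\bar v\le\hat T\bar w$. Moreover,*
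$$T_{\mathcal A}\le\hat T\le(1+\eta)^2\Big(\frac{T_1}{T_{\mathcal A}}\Big)^{1/(r+1)}T_{\mathcal A}\le(1+\eta)^2K^{1/(r+1)}\,T_{\mathcal A}.$$

The ratio $T_1/T_{\mathcal A}$ is the speed-up that the action set offers over single pulls. With exact steps, $r$ messages recover at least its power $r/(r+1)$. In particular $\rho_{\mathcal A}(n^1)\le\sqrt{T_1T_{\mathcal A}}$, so the classical allocation always obtains at least the square root of the available speed-up. Errors in the individual steps do not accumulate with $r$.

**Proof scheme.** Take $\eta=0$. The optimality condition of one player bounds the value of the other player's next problem, which gives $t_j\le T_{\mathcal A}$ for $j\ge2$. The weight updates telescope. Hence $\hat T$ is at most the geometric mean of $t_1,\dots,t_{r+1}$, in which only $t_1=T_1$ can exceed $T_{\mathcal A}$.

Theorems 2 and 4 together determine the amount of interaction.

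**Corollary 5.** *Let $K$ be large enough, $K^2\le b\le\exp(K^{1/4})$ and $1+K^{-1/10}\le\alpha\le K$. The least number of $b$-bit messages that achieves overhead $\alpha$ on unit instances is $\Theta(\ln K/\ln\alpha)$, with universal constants.*

### 4.2 Sample Complexity

**Theorem 6.** *Algorithm 2 is $\delta$-PAC for every planner. If $\rho_{\mathcal A}(n(\lambda))\le\alpha T_{\mathcal A}(\lambda)$ for all $\lambda$, then*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\le\alpha\,T_{\mathcal A}(\mu),$$
*and the planner is called exactly once with probability tending to one.*

With the planner $n^1$, Algorithm 2 is a blind agent. It achieves $\alpha=(1+\sqrt K)/2$ for all action sets simultaneously, without knowing $K$, and so matches Theorem 1. With exact CombExchange as the planner, it achieves $\alpha=K^{1/(r+1)}$.

## 5 Examples

Interaction is needed only when both families are rich. In each of the following cases, one demand is within a constant factor of optimal.

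**Answers with short exchanges.** Suppose that the answers adjacent to $I^*$ on the polytope $\mathrm{conv}\{\mathbf 1_J:J\in\mathcal I\}$ differ from $I^*$ in at most $\ell$ arms. Let $g_a=\min\{\Delta_J:a\in J\triangle I^*\}$. Every certifying demand dominates $2\sigma^2/g^2$.

The demand $2\ell\sigma^2/g^2$ satisfies the constraints of the adjacent answers. These constraints suffice: if some other answer is at least as good as $I^*$ under $\lambda$, then so is an adjacent one. This demand therefore costs at most $\ell T_{\mathcal A}$ for every $\mathcal A$. For matroid bases $\ell=2$. This includes best-arm identification, the setting of the experiments of Jourdan et al. (2021).

**Unconstrained batches.** If $\mathcal A$ consists of all sets of size $K$, then $\rho_{\mathcal A}(n)=\max\{\|n\|_\infty,\|n\|_1/K\}$. Let $n^\infty$ be a certifying demand of least supremum norm, and let $n=2\min\{n^1,n^\infty\}$. Since $1/n\le\frac12(1/n^1+1/n^\infty)$, this demand is certifying. It costs at most $2T_{\mathcal A}$ for every batch size and every answer set.

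## 6 Conclusion

A pure-exploration algorithm can be designed without reference to the available experiments, at a worst-case price of $(1+\sqrt K)/2$. With $r$ messages the price of planning has exponent exactly $1/(r+1)$, and logarithmically many messages make it constant.

Three questions remain.

- We count messages and not running time. Each step of the answer player is a cost-weighted version of the convex program of Chen et al. (2017), and we make no claim about its tractability.
- If the action player must find only sampling proportions, and not the length of the schedule, our bounds for odd $r$ place the exponent between $1/(r+2)$ and $1/(r+1)$ (Appendix C.5).
- The upper bounds use the convexity of $\mathcal V$, which comes from the Gaussian model. We do not know the trade-off for other exponential families.

## Appendix A. Outline

Appendices B and C prove the lower bounds. Appendices D and E prove the planning guarantees. Appendix F proves the sample complexity bound.

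## Appendix B. Proof of Theorem 1

Let $s=\sqrt K+1$ and $d=K+\sqrt K$. Take $\mathcal I=\{\emptyset,[d]\}$, $\sigma_a=1$ and $\mu_a=-\sqrt2/d$. A demand is certifying if and only if $\sum_a1/n_a\le1$.

For $S\subset[d]$ of size $s$, let
$$\mathcal A_S=\big\{([d]\setminus S)\cup\{a\}:a\in S\big\}.$$
These actions have size $d-s+1=K$. Their uniform mixture gives weight $1/s$ to each arm of $S$ and weight $1$ to the other $K-1$ arms. Hence
$$T_{\mathcal A_S}\le s^2+K-1=2d.$$

Let $N_a$ be the total number of samples of arm $a$ that the agent requests. The law of $N$ does not depend on $S$. If some $\mathbb E[N_a]$ is infinite, then so is $\mathbb E[\tau_\delta]$, and there is nothing to prove.

Otherwise we use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). For a $\delta$-PAC algorithm and any $\lambda$ with a different unique best answer, it gives
$$\sum_a\mathbb E[N_a]\frac{(\mu_a-\lambda_a)^2}{2}\ge\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\delta}=:L.$$
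By continuity, the inequality extends to every $\lambda$ under which the two answers tie. It also forces $\mathbb E[N_a]>0$ for all $a$, since changing one coordinate can change the best answer. Thus $n=\mathbb E[N]/L$ is certifying, and Cauchy–Schwarz gives $\sum_an_a\ge d^2$.

Let $S$ index the $s$ largest coordinates of $n$, so that $\sum_{a\in S}n_a\ge sd$. Each action of $\mathcal A_S$ contains exactly one arm of $S$. Therefore
$$\mathbb E[\tau_\delta]\ge\sum_{a\in S}\mathbb E[N_a]\ge sdL\ge\frac s2\,T_{\mathcal A_S}L.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 2

### C.1 Pointer Jumping

Consider the complete $Q$-ary tree of depth $r$, whose leaves are the sequences $x\in[Q]^r$. One player owns the nodes of even depth, including the root, and the other owns the nodes of odd depth. Each internal node holds a pointer to one of its children, and each leaf holds a bit. Each player sees only the contents of its own nodes. Following the pointers from the root leads to a leaf $x^*$.

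The players alternate $r$ messages of $b$ bits. The player who does not own the root speaks first. The player who does not own the leaves must then output the bit at $x^*$. For $r\ge1$, this is the receiver of the last message.

**Lemma 7.** *If all pointers and bits are independent and uniform, every protocol succeeds with probability at most $\frac12+r\sqrt{b\ln2/(2Q)}$.*

*Proof.* We use induction on $r$. For $r=0$ the output is independent of the bit.

Let $r\ge1$. By averaging, we may assume that the protocol is deterministic. The first speaker holds independent inputs $X_1,\dots,X_Q$, one for each subtree of the root. The other player holds the root pointer $i$ and inputs $Y_1,\dots,Y_Q$. Let $M$ be the first message. By independence, the mutual informations satisfy $\sum_{q}I(X_q;M)\le H(M)\le b\ln2$.

We build a protocol for an instance $(X,Y)$ of depth $r-1$. The players publicly draw a uniform $i$ and, independently, a message $M$ from its marginal law. They set $(X_i,Y_i)=(X,Y)$. The original first speaker privately draws the other $X_q$ from their conditional law given $(X_i,M)$, choosing arbitrarily if that pair has probability zero. The other player draws the other $Y_q$ uniformly. They then run the original protocol from its second message.

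This is a valid protocol for depth $r-1$, with the roles exchanged. The simulated experiment differs from the original one only in that $(X_i,M)$ follows the product of its marginals. By the inequalities of Pinsker and Jensen, the total variation distance between the two experiments is at most
$$\frac1Q\sum_q\sqrt{I(X_q;M)/2}\le\sqrt{b\ln2/(2Q)}.$$
The induction hypothesis completes the proof. $\blacksquare$

From now on $Q=16r^2b$, so the success probability is at most $\frac12+\sqrt{\ln2/32}<\frac23$. The action player owns the root.

### C.2 From Random Arms to Hard Instances

For leaves $x\ne y$, let $\mathrm{dev}(x,y)$ be the least $i$ with $x_i\ne y_i$. Set $\mathrm{dev}(x,x)=r+1$.

Let $B\ge2$ be an integer, and let $0<\pi\le1/B$, $\beta_1\ge1$ and $\beta_2\ge1/B$. A *random arm* with these parameters is a collection of jointly distributed variables $\chi_x\in\{0,1\}$ and $\omega_x\in\{1/B,2/B,\dots,1\}$, indexed by the leaves, such that for all $x,y$:

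- $\mathbb P[\chi_y=1]=\pi$;
- $\mathbb E[1/\omega_x\mid\chi_y=1]\le\beta_1$ if $\mathrm{dev}(x,y)$ is odd;
- $\mathbb E[\omega_x\mid\chi_y=1]\le\beta_2$ if $\mathrm{dev}(x,y)$ is even.

The variable $\chi_y$ will say whether the arm belongs to the answer of leaf $y$. The variable $\omega_x$ will be its sampling rate under the allocation of leaf $x$.

**Lemma 8.** *Suppose that such a random arm exists, and that $\Lambda\pi\xi^2\ge39Br^2$ for some $\xi\in(0,1)$. Then every protocol with at most $r$ messages of $b$ bits has overhead*
$$\alpha\ge\Big(\frac{1-\xi}{1+\xi}\Big)^2\frac1{\beta_1\beta_2}$$
*on unit instances.*

*Proof.* **Step 1: a fixed system of sets.** Draw $K$ independent copies of the random arm, indexed by $a\in[K]$. Give each an independent uniform color $\kappa_a\in\{0,\dots,B-1\}$. For leaves $x,y$ and $c\in\{0,\dots,B-1\}$, define
$$U_y=\{a:\chi_y(a)=1\},\qquad A_{x,c}=\{a:(\kappa_a+c)\bmod B<B\omega_x(a)\}.$$
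The uniform mixture of $A_{x,0},\dots,A_{x,B-1}$ gives arm $a$ weight exactly $\omega_x(a)$.

Let $u=K\pi$. We claim that, with positive probability, the following hold for all $x,y,c$:
$$|U_y|\ge(1-\xi)u,\tag{4}$$
$$\sum_{a\in U_y}\frac1{\omega_x(a)}\le(1+\xi)\beta_1u\quad\text{if }\mathrm{dev}(x,y)\text{ is odd},\tag{5}$$
$$|A_{x,c}\cap U_y|\le(1+\xi)\beta_2u\quad\text{if }\mathrm{dev}(x,y)\text{ is even}.\tag{6}$$

After dividing (5) by $B$, each left side is a sum of independent variables in $[0,1]$. The first sum has mean $u$. The other two have means at most $\beta_1u/B$ and $\beta_2u$. All three of these numbers are at least $u/B$. By the multiplicative Chernoff bounds, each inequality fails with probability at most $\exp(-\xi^2u/(3B))$. There are at most $2BQ^{2r}$ inequalities.

Put $l=\ln(bK)\ge\ln2$. The hypothesis implies $B\le K$, so $\ln(4B)\le3l$. Since $r\le2^{r-1}$, we also have $\ln Q\le(2r+3)l$. Hence
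$$\ln(4BQ^{2r})\le(4r^2+6r+3)\,l\le13r^2l\le\frac{\xi^2u}{3B}.$$
The total failure probability is at most $1/2$. Fix an outcome that satisfies (4)–(6), and make it known to both players.

**Step 2: the instance.** Consider a pointer-jumping input. A leaf is *consistent* for a player if its path follows that player's pointer at every internal node of the path that the player owns. Each player *keeps* its consistent leaves, subject to one rule for the owner of the leaves:

- If $r$ is odd, the answer player owns the leaves and keeps only those with bit $1$.
- If $r$ is even, the action player owns the leaves and keeps only those with bit $0$.

Without communicating, the players form the unit instance
$$\mathcal I=\{\emptyset,[K]\}\cup\{U_y:y\text{ kept by the answer player}\},$$
$$\mathcal A=\{\{a\}:a\in[K]\}\cup\{A_{x,c}:x\text{ kept by the action player},\ 0\le c<B\}.$$
For this instance,
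$$T_{\mathcal A}=\min_{w\in\mathcal W,\,w>0}\ \max_{J\in\mathcal I\setminus\{\emptyset\}}\ \frac2{|J|^2}\sum_{a\in J}\frac1{w_a}.\tag{7}$$

A consistent leaf other than $x^*$ must leave the path to $x^*$ at a node of the other player. Its deviation from $x^*$ is therefore even if it is consistent for the action player, and odd if it is consistent for the answer player.

**Step 3: the bit at $x^*$ is $1$.** The answer player keeps $x^*$, so $U:=U_{x^*}$ is an answer. Every leaf $x$ kept by the action player has $\mathrm{dev}(x,x^*)$ even. This includes $x=x^*$, which the action player keeps only when $r$ is odd.

By (6), every action meets $U$ in at most $(1+\xi)\beta_2u$ arms. The singletons also obey this bound, because $\beta_2u\ge u/B\ge1$. Thus $\sum_{a\in U}w_a\le(1+\xi)\beta_2u$ for all $w\in\mathcal W$. By Cauchy–Schwarz, $\sum_{a\in U}1/w_a\ge|U|^2/\sum_{a\in U}w_a$. So (7) gives
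$$T_{\mathcal A}\ge T_+:=\frac2{(1+\xi)\beta_2u}.$$

**Step 4: the bit at $x^*$ is $0$.** The action player keeps $x^*$, so $w:=\omega_{x^*}$ lies in $\mathcal W$. Every leaf $y$ kept by the answer player has $\mathrm{dev}(x^*,y)$ odd. This includes $y=x^*$, which the answer player keeps only when $r$ is even.

By (4) and (5), the term of each answer $U_y$ in (7) is at most
$$T_-:=\frac{2(1+\xi)\beta_1}{(1-\xi)^2u}.$$
The term of $[K]$ is at most $2B/K\le2/u\le T_-$. Hence $T_{\mathcal A}\le T_-$.

**Step 5: conclusion.** Suppose that $\alpha<T_+/T_-$. Testing whether $\hat T\ge T_+$ then recovers the bit with probability at least $2/3$ on every input. If the protocol has fewer than $r$ messages, the players use the remaining ones to forward the result. This contradicts Lemma 7. $\blacksquare$

### C.3 Proof of Part (a)

If $\Lambda^{1/(r+1)}<38$, the claim follows from $\alpha\ge1$. Otherwise let $B=\lfloor\Lambda^{1/(r+1)}/19\rfloor\ge2$.

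Declare each non-root node *open* with probability $1/B$, independently, and *closed* otherwise. Let $f(x)$ be the depth of the first closed node on the path to $x$, with $f(x)=r+1$ if there is none. Set
$$\chi_x=\mathbf 1\{f(x)=r+1\},\qquad\omega_x=\begin{cases}1&\text{if }f(x)\text{ is odd},\\1/B&\text{if }f(x)\text{ is even}.\end{cases}$$

Then $\pi=B^{-r}$. Given $\chi_y=1$, the nodes shared by the paths to $x$ and $y$ are open, and the other nodes on the path to $x$ keep their original law. So $f(x)=\mathrm{dev}(x,y)$ with conditional probability at least $1-1/B$. We may therefore take $\beta_1=2$ and $\beta_2=2/B$.

With $\xi=1/3$, the hypothesis of Lemma 8 reads $\Lambda\ge351r^2B^{r+1}$. It holds because $351r^2\le19^2\cdot4^{r-1}\le19^{r+1}$. The lemma gives
$$\alpha\ge\frac B{16}\ge\frac{\Lambda^{1/(r+1)}}{608}.\qquad\blacksquare$$

### C.4 Proof of Part (b)

Let
$$m=\Big\lfloor\frac1{16\varepsilon}\Big\rfloor\ge\frac1{32\varepsilon},\qquad h=\Big\lfloor\frac13\ln\frac{\varepsilon^5\Lambda}8\Big\rfloor.$$
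We may assume $h\ge1$. It suffices to show that a protocol with at most $mh$ messages has overhead greater than $1+\varepsilon$. We apply Lemma 8 to the tree of depth $mh$, with $B=4$.

**The random arm.** Draw $s$ uniformly from $\{0,\dots,m-1\}$. Call the nodes at depth $sh$ *gates*, and call the depths $sh+1,\dots,(s+1)h$ the *window*. Independently, each gate is open with probability $1/(8m)$ and each node in the window is open with probability $1/6$. All other nodes are open.

Let $\chi_x=1$ if the whole path to $x$, including the root, is open. If the first closed node on that path lies in the window, set $\omega_x=1$ when its depth is odd and $\omega_x=1/4$ when its depth is even. In all other cases set $\omega_x=1/2$.

For every value of $s$, the probability that $\chi_y=1$ is $\pi=6^{-h}/(8m)$. Hence $s$ remains uniform given $\chi_y=1$.

**The conditional means.** Fix $x,y$, let $i=\mathrm{dev}(x,y)$, and condition on $\chi_y=1$. Put $Z=1/(2\omega_x)$ if $i$ is odd and $Z=2\omega_x$ if $i$ is even. Then $Z\in\{1/2,1,2\}$. If $x=y$, then $Z=1$. Otherwise there are three cases.

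- If $(s+1)h<i$, the whole path to $x$ is open, so $Z=1$.
- If $sh\ge i$, the gate of $x$ is not on the path to $y$. It is closed with probability $1-1/(8m)$, and then $Z=1$. The mean of $Z$ is at most $1+1/(8m)$.
- For exactly one value of $s$, the window contains $i$. The first closed node on the path to $x$ then has depth $i$ with probability $5/6$, and in that case $Z=1/2$. The mean of $Z$ is at most $\frac56\cdot\frac12+\frac16\cdot2=\frac34$.

Averaging over $s$ gives, for $x\ne y$,
$$\mathbb E[Z\mid\chi_y=1]\le1-\frac1{4m}+\frac1{8m}=1-\frac1{8m}.$$
The pairs with $x=y$ all have the same parity of $\mathrm{dev}$. We use the bound $1$ for that parity and the bound $1-1/(8m)$ for the other. This yields parameters $\beta_1\ge1$ and $\beta_2\ge1/4$ with $\beta_1\beta_2=1-1/(8m)$.

**Applying the lemma.** Take $\xi=1/(64m)$. The hypothesis of Lemma 8 reads $\Lambda\ge156\cdot2^{15}m^5h^26^h$. It holds because $156\cdot2^{15}m^5\le8\varepsilon^{-5}$ and $h^26^h\le18^h\le e^{3h}\le\varepsilon^5\Lambda/8$. Since $\big(\frac{1-\xi}{1+\xi}\big)^2\ge1-4\xi$, we obtain
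$$\alpha\ge\frac{1-1/(16m)}{1-1/(8m)}>1+\frac1{16m}\ge1+\varepsilon.\qquad\blacksquare$$

### C.5 Protocols That Return Only Proportions

Let $r$ be odd and $b\ge d\lceil\log_2(2d+1)\rceil$. Suppose that after $r$ messages the action player holds $w\in\mathcal W$ such that, with probability at least $2/3$, the demand $\alpha T_{\mathcal A}w$ is certifying.

The action player rounds $(w+\mathbf 1/d)/2$ down to multiples of $1/(2d)$ and sends the result $w'$. Then $w'\in\mathcal W$ and $w'\ge w/2$. The answer player outputs the least $t$ for which $tw'$ is certifying. This protocol has $r+1$ messages and overhead $2\alpha$, so part (a) gives $\alpha\ge\Lambda^{1/(r+2)}/1216$.

## Appendix D. Proof of Theorem 3

The vector $1/n^1$ minimizes $\sum_a1/v_a$ over the convex set $\mathcal V$. Its first-order optimality condition is
$$\sum_a(n^1_a)^2v_a\le\sum_an^1_a\quad\text{for all }v\in\mathcal V.$$
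Let $n=1/v^*=T_{\mathcal A}w^*$, with $v^*$ and $w^*$ as in (2). Since actions have size at most $K$, we have $\sum_an_a\le KT_{\mathcal A}$. Taking $v=1/n$ above and completing the square gives
$$\sum_a\frac{(n^1_a-n_a/2)^2}{n_a}=\sum_a\frac{(n_a^1)^2}{n_a}-\sum_an^1_a+\frac14\sum_an_a\le\frac{KT_{\mathcal A}}4.$$

Let $y$ be feasible for the maximum in (1). Then $\langle y,n\rangle\le T_{\mathcal A}$. Also $y_a\le1$ for all $a$, because every arm lies in some action. Hence $\sum_ay_a^2n_a\le T_{\mathcal A}$. By Cauchy–Schwarz,
$$\langle y,n^1\rangle=\frac12\langle y,n\rangle+\Big\langle y,\,n^1-\frac n2\Big\rangle\le\frac{T_{\mathcal A}}2+\sqrt{T_{\mathcal A}}\,\sqrt{\frac{KT_{\mathcal A}}4}=\frac{1+\sqrt K}2\,T_{\mathcal A}.$$
Maximizing over $y$ completes the proof. $\blacksquare$

## Appendix E. Proofs of Theorem 4 and Corollary 5

### E.1 Proof of Theorem 4

**Feasibility.** When $r$ is even, the coordinates of $z_{r+2}$ sum to one by the definition of $t_{r+1}$, so $z_{r+2}\in\mathcal W$. For either parity of $r$, the odd-indexed weights $\theta_j$ sum to one, and so do the even-indexed weights. By convexity, $\bar v\in\mathcal V$ and $\bar w\in\mathcal W$. The definition of $\hat T$ gives $1/\bar v\le\hat T\bar w$. Therefore $T_{\mathcal A}\le\rho_{\mathcal A}(1/\bar v)\le\hat T$.

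**The values $t_j$.** For any positive $z\in\mathcal C_j$, Cauchy–Schwarz gives
$$t_j^2\le\Big(\sum_a\frac{p_{j-1,a}\,z_a}{z_{j,a}^2}\Big)\Big(\sum_a\frac{p_{j-1,a}}{z_a}\Big)=t_j\,\langle p_j,z\rangle\sum_a\frac{p_{j-1,a}}{z_a}.$$
By (3), it follows that
$$t_j\le(1+\eta)\sum_a\frac{p_{j-1,a}}{z_a}.\tag{8}$$
For $j=1$, taking $z=1/n^1$ gives $t_1\le(1+\eta)T_1$.

For $j\ge2$, let $(z,z')=(w^*,v^*)$ if $j$ is even and $(z,z')=(v^*,w^*)$ if $j$ is odd. Then $z\in\mathcal C_j$ and $z'\in\mathcal C_{j-1}$, and (2) gives $1/z=T_{\mathcal A}z'$. Combining (8) with (3) at step $j-1$,
$$t_j\le(1+\eta)\,T_{\mathcal A}\,\langle p_{j-1},z'\rangle\le(1+\eta)^2T_{\mathcal A}.$$

**Telescoping.** The weight update and $p_0=\mathbf 1$ give, for every arm $a$ and every $i\le r+1$,
$$\prod_{j\le i}z_{j,a}^2=\frac1{p_{i,a}\prod_{j\le i}t_j}.$$
Let $G_a=\prod_jz_{j,a}^{\theta_j}$. The weighted AM–GM inequality, applied separately to the odd and the even indices, gives $\bar v_a\bar w_a\ge G_a$.

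If $r$ is odd, then $\mathcal C_{r+1}=\mathcal W$ contains the basis vectors, so (3) gives $p_{r+1,a}\le1+\eta$. Hence
$$G_a^{r+1}=\prod_{j\le r+1}z_{j,a}^2\ge\frac1{(1+\eta)\prod_{j\le r+1}t_j}.$$
If $r$ is even, then $z_{r+1,a}z_{r+2,a}=p_{r,a}/t_{r+1}$. Hence
$$G_a^{r+1}=z_{r+1,a}z_{r+2,a}\prod_{j\le r}z_{j,a}^2=\frac1{\prod_{j\le r+1}t_j}.$$
In both cases,
$$\hat T^{\,r+1}\le(1+\eta)\prod_{j\le r+1}t_j\le(1+\eta)^{2(r+1)}\,T_1T_{\mathcal A}^{\,r}.$$
The last inequality of the theorem follows from $T_1\le KT_{\mathcal A}$. $\blacksquare$

### E.2 Proof of Corollary 5

**Message length.** Let $\eta\in(0,1]$. At each step, round the coordinates of the exact minimizer down to integer powers of $\sqrt{1+\eta}$. The result stays in $\mathcal C_j$. Rounding does not decrease $t_j$, and it multiplies each coordinate of $p_j$ by at most $1+\eta$. So (3) holds.

On a unit instance, $T_1\le2K^2$, and all coordinates in $\mathcal V$ and $\mathcal W$ are at most $K^2$. It follows that $t_j\le8K^2$ and $p_{j,a}\ge p_{j-1,a}/(8K^6)$. Thus $K^2\ge z_{j,a}\ge p_{j-1,a}/t_j\ge(8K^6)^{-j}$. Sending the exponents takes $O(K\ln(rK/\eta))$ bits per message.

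**Upper bound.** Take $r=\lceil2\ln K/\ln\alpha\rceil$ and $\eta=\min\{1,\alpha^{1/4}-1\}$. By Theorem 4 the overhead is at most $\alpha$. Each message has $O(K\ln K)\le b$ bits.

**Lower bound.** For large $K$ we have $\Lambda\ge K^{3/4}/2$. If $\alpha=1+\varepsilon\le17/16$, then $\varepsilon^5\Lambda\ge K^{1/4}/2$. Theorem 2(b) gives $r=\Omega(\ln(K)/\varepsilon)=\Omega(\ln K/\ln\alpha)$. If $\alpha>17/16$, Theorem 2(a) gives
$$2r\ge r+1\ge\frac{\ln\Lambda}{\ln(608\alpha)}=\Omega\Big(\frac{\ln K}{\ln\alpha}\Big).\qquad\blacksquare$$

## Appendix F. Proof of Theorem 6

Within an attempt, write $\hat\Delta_J=\langle\mathbf 1_{\hat I}-\mathbf 1_J,\hat\mu\rangle$ and $\Delta'_J=\langle\mathbf 1_{\hat I}-\mathbf 1_J,\mu'\rangle$. Step 3 stops if and only if $(1+\gamma_i)\Delta'_J\ge\hat\Delta_J$ for all $J$. Below, $C$ denotes constants that do not depend on $i$ or $\delta$.

**Error probability.** Condition on the history before step 2 of attempt $i$, and suppose that $\hat I\ne I^*$. Then $\Delta'_{I^*}$ is Gaussian with negative mean. Because $n(\hat\mu)$ is certifying for $\hat\mu$, its variance is at most $\hat\Delta_{I^*}^2/(2L_i)$. The attempt therefore stops with probability at most
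$$\exp\Big(-\frac{L_i}{(1+\gamma_i)^2}\Big)=2^{-i}\delta.$$
Summing over $i$, the algorithm recommends a wrong answer with probability at most $\delta$.

**Termination.** Let $\mathcal E_i$ be the event that every estimate formed in attempt $i$ is within $\gamma_i^2=m_i^{-1/4}$ of $\mu$ in $\ell_1$ norm. Each coordinate is a mean of at least $m_i$ fresh samples. So, given that attempt $i$ takes place, $\mathcal E_i$ fails with probability at most $Ce^{-\sqrt{m_i}/C}$.

Suppose that $3\gamma_i\le\min_{J\ne I^*}\Delta_J$ and that $\mathcal E_i$ holds. Then $\hat I=I^*$, and its empirical lead is at least $\gamma_i$. Moreover, for all $J\ne I^*$,
$$(1+\gamma_i)\Delta'_J\ge(1+\gamma_i)(\Delta_J-\gamma_i^2)\ge\Delta_J+\gamma_i^2\ge\hat\Delta_J.$$
So the algorithm stops. Since $\gamma_i\to0$, it stops almost surely, and it is $\delta$-PAC.

**Cost.** Attempt $i$ uses at most $\alpha L_iT_{\mathcal A}(\hat\mu)+4dm_i$ actions, where the first term is present only if step 2 is reached. In that case all empirical gaps are at least $\gamma_i$, so $T_{\mathcal A}(\hat\mu)\le2d\|\sigma\|_2^2/\gamma_i^2$. Since $L_i\le Cm_i^2$, attempt $i$ never uses more than $Cm_i^3$ actions.

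For small $\delta$, the condition $3\gamma_i\le\min_{J\ne I^*}\Delta_J$ holds for all $i$. On $\mathcal E_1$ we then have $\hat\Delta_J\ge(1-\gamma_1)\Delta_J$ for all $J$, so $T_{\mathcal A}(\hat\mu)\le(1-\gamma_1)^{-2}T_{\mathcal A}(\mu)$. Attempt $i+1$ takes place only if $\mathcal E_i$ fails. Hence
$$\mathbb E[\tau_\delta]\le\frac{\alpha L_1T_{\mathcal A}(\mu)}{(1-\gamma_1)^2}+4dm_1+C\sum_{i\ge1}m_{i+1}^3e^{-\sqrt{m_i}/C}.$$
As $\delta\to0$, we have $\gamma_1\to0$, $L_1/\ln(1/\delta)\to1$ and $m_1=o(\ln(1/\delta))$, and the sum tends to zero. This proves the bound. Finally, $\mathbb P[\mathcal E_1]\to1$, and on $\mathcal E_1$ the planner is called exactly once. $\blacksquare$
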